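# ENTAILMENT AMONG FACTORIZATIONS OF MARKOV NETWORKS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

This article settles the implication problem for factorizations of discrete probability models that may contain zeros. It is shown that (1) no algorithm decides whether every model that factorizes according to two given graphs also factorizes according to a third, (2) this is so even when the first graph is a tree and the other two are triangle-free and of treewidth two, (3) it remains so when limits of factorizing models are admitted and (4) the valid entailments have no recursively enumerable axiomatization. The corresponding problems for strictly positive models, for binary factorizations and for database relations are all decidable.

**1. Introduction.** A Markov network enters computation through its factorization: the distribution is a product of functions on the cliques of a graph. When several factorizations are known to hold for one distribution, it is natural to ask which others follow. For strictly positive distributions the Hammersley–Clifford theorem gives the whole answer, which is to intersect the graphs. That theorem fails in the presence of zeros [Moussouris (1974)].

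Geiger and Pearl (1993) dispensed with positivity for factorizations into two factors. They, and independently Malvestuto (1992), showed that these obey the same rules as the multivalued dependencies of database theory, so that entailment is decidable in polynomial time. Wong (1996) adapted the database chase to decomposable factorizations. For general graphs, Geiger, Meek and Sturmfels (2006) characterized the distributions on a given domain that factorize, as well as their limits. Kahle and Sullivant (2024) extended the Hammersley–Clifford theorem to natural lattice supports. These results leave open when general factorizations entail one another. The database counterpart of this question concerns join dependencies and is decidable, so the binary case suggests that an algorithm should exist.

We show that none does. There is no algorithm that, given a tree $T$ and triangle-free graphs $G$ and $H$ of treewidth two, decides whether factorization according to $T$ and $G$ entails factorization according to $H$. Every factor here involves only two variables. In all the instances constructed, the join dependencies of $T$ and $G$ do entail that of $H$. The difficulty therefore lies entirely in the numerical values of the probabilities.

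The closest earlier results are the undecidability of conditional independence implication [Li (2023), Kühne and Yashfe (2022)] and of the consequences of two Bayesian networks [Li (2024)]. Their proofs use independence constraints on marginal distributions, and the database counterpart of such constraints is itself undecidable [Herrmann (1995)]. The constraints considered here involve no summation over variables, and a different method is needed. We identify the obstruction to factorization with the trace of a block matrix $M$, subject to prescribed zero blocks in $M$ and $M^2$.

Section 2 fixes terminology and Section 3 reviews decidable cases. Section 4 shows that the trace problem is undecidable. Sections 5 and 6 translate it into graphs, one direction in each. Section 7 gives the main theorem, and Section 8 summarizes.

**2. Preliminaries.** Let $U$ be a finite set of attributes. A *probability model* assigns a finite domain to each attribute and a distribution $P$ to the product of these domains. Elements of the product are called *rows*, and $R$ denotes the support of $P$. We write $I(X,Y\mid Z)$ for conditional independence. Graphs are undirected, with node set $U$, unless stated otherwise.

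DEFINITION. A model *factorizes* according to $G$ if $P$ is a product of nonnegative functions, each depending only on a clique of $G$. It *factorizes in the limit* if it is a limit of such models on the same domains.

In either case $P$ is *Markov* with respect to $G$, that is, $I(X,Y\mid Z)$ holds whenever $Z$ separates $X$ from $Y$ [Lauritzen (1996)].

DEFINITION. A set $\Sigma$ of graphs *entails* $H$ if every model, on any finite domains, that factorizes according to each member of $\Sigma$ factorizes according to $H$. *Entailment in the limit* is defined in the same way, with factorization in the limit on both sides.

DEFINITION. For a set $R$ of rows, $R^G$ is the set of rows whose restriction to each clique of $G$ occurs in $R$. The set $R$ satisfies the *join dependency* of $G$ if $R^G=R$.

The indicator of $R^G$ is a product of clique functions. The support of a model that factorizes according to $G$ satisfies the join dependency of $G$.

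DEFINITION. A real function on rows is *$G$-additive* if it is a sum of functions, each depending only on a clique of $G$. A *$G$-cycle* is a real function $z$ on rows whose marginal on every clique of $G$ is zero. We write $\langle z,\varphi\rangle=\sum_\rho z(\rho)\varphi(\rho)$.

LEMMA 1. (a) *A function $\varphi$ on a set $J$ of rows agrees there with a $G$-additive function if and only if $\langle z,\varphi\rangle=0$ for every $G$-cycle $z$ supported in $J$.*

(b) *If $P$ factorizes in the limit according to $G$, there are $G$-additive functions $\varphi$ and $\psi$ such that $\varphi=\log P$ on $R$, $\psi=0$ on $R$ and $\psi>0$ off $R$. In particular, $P=\lim_{\lambda\to\infty}\exp(\varphi-\lambda\psi)$.*

PROOF. Part (a) holds because the cycles supported in $J$ form the orthogonal complement of the additive functions restricted to $J$.

Part (b) is also standard [see Geiger, Meek and Sturmfels (2006)]. Let $P_k\to P$, where each $P_k$ factorizes. By perturbing the factors we may take $P_k$ strictly positive, so that $\log P_k$ is $G$-additive. The restrictions of additive functions to $R$ form a closed subspace, which gives $\varphi$. If $\psi$ did not exist, linear programming duality would give a $G$-cycle $z$ that is nonnegative off $R$ and positive somewhere off $R$. Then $0=\langle z,\log P_k\rangle\to-\infty$, a contradiction. $\square$

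**3. Decidable cases.** The following facts are known or follow readily from known arguments.

PROPOSITION 2. *Let $\Sigma$ be a nonempty set of graphs.*

(a) *Relative to strictly positive models, $\Sigma$ entails $H$ if and only if $H$ contains every edge common to the members of $\Sigma$. If $\Sigma$ has one member, this criterion holds without positivity.*

(b) *If $H$ is chordal, entailment is decidable in polynomial time.*

(c) *It is decidable whether the join dependencies of $\Sigma$ entail that of $H$.*

PROOF. In (a), sufficiency follows from the Hammersley–Clifford theorem, and is immediate for one premise. For necessity, take a common edge $uv$ and the binary model proportional to $2^{uv}$. Part (c) is due to Maier, Mendelzon and Sagiv (1979).

For (b) we follow Maier, Sagiv and Yannakakis (1981) and Geiger and Pearl (1993). Factorization according to a chordal graph is equivalent to a list of statements $I(X,Y\mid Z)$ with $X\cup Y\cup Z=U$, one for each edge of a junction tree. To test one such statement, begin with the single part $X\cup Y$. As long as some part is disconnected in a member of $\Sigma$, split it into its components. By the Markov property and contraction, the parts remain mutually independent given $Z$.

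If no final part meets both $X$ and $Y$, the statement follows. Otherwise, let all attributes of such a part equal one fair coin, and let the other attributes be constant. This model factorizes according to every member of $\Sigma$ and violates the statement. $\square$

The agreement between probability models and database relations does not extend to nonchordal graphs.

EXAMPLE. Let $H$ be the cycle $u_1u_2u_3u_4u_5$, and let $G_1$ be $H$ with the chord $u_2u_5$. Let $G_0$ have the cliques $\{u_1,u_2\}$ and $\{u_1,u_3,u_4,u_5\}$. The join dependencies of $G_0$ and $G_1$ entail that of $H$, because the first recovers the clique $\{u_1,u_2,u_5\}$ from its edges $u_1u_2$ and $u_1u_5$.

Now take the eight rows
$$\rho_{ij}=(*,i,j,j,j),\qquad \rho'_{ij}=(i,i,j,*,*),\qquad i,j\in\{0,1\},$$
with weight 2 on $\rho'_{11}$ and weight 1 on the others. This model factorizes according to $G_0$. It also factorizes according to $G_1$: its support satisfies that join dependency, and its weight is $2^{u_2u_3}2^{-u_2u_5}$, where $*$ is read as 0. However, the function with values $(-1)^{i+j}$ at $\rho_{ij}$ and $-(-1)^{i+j}$ at $\rho'_{ij}$ is an $H$-cycle that is not orthogonal to $\log P$. Hence $G_0$ and $G_1$ do not entail $H$.

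**4. Patterns and traces.** Let $(V,\to)$ be a finite directed graph, with loops allowed. A *matrix on* it is a square block matrix $M=(M_{uv})_{u,v\in V}$ in which $M_{uv}=0$ unless $v\to u$. The block $M_{uv}$ has size $d_u\times d_v$, and the dimensions $d_v\ge 0$ are arbitrary.

DEFINITION. A *pattern* is a finite directed graph $(V,\to)$, in which some ordered pair is not an arrow, together with a set $S\subseteq V$. A *solution* is a matrix $M$ on this graph such that
$$(M^2)_{uv}=0\qquad\text{for all }u\in V,\ v\in S.$$
The pattern is *traceless* if every real solution has trace zero.

Say that an element of a group *survives* if it is nontrivial in some finite quotient. We use two published theorems. No algorithm decides, given a finite presentation and a word, whether the word survives [Slobodskoi (1981)]. In a finitely generated group of real matrices, every nontrivial element survives [Mal'cev (1940)].

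THEOREM 3. *From a finite presentation and a word $g$ one can compute a pattern with the following property. If $g$ survives, the pattern has a rational solution of nonzero trace. Otherwise the pattern is traceless.*

The first step is a form of the von Staudt–Dowling encoding of groups, which Kühne and Yashfe (2022) use for matroids.

DEFINITION. A *system* consists of a finite set of indices, two subsets of $\{1,2,3\}$ for each index (its *row positions* and *column positions*) and a set of *orthogonal pairs* $(i,j)$ with $i\ne j$. A *solution* assigns to each index $j$ a row $F_j$ and a column $C_j$, each made of three $d\times d$ blocks, for some common $d\ge1$. Blocks outside the prescribed positions must vanish, each $F_jC_j$ must be invertible, and $F_iC_j=0$ must hold for every orthogonal pair.

LEMMA 4. *From a finite presentation and a word $g$ one can compute a system that has a rational solution if $g$ survives, and no real solution otherwise.*

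PROOF. Adjoin a free generator $c$, call the resulting group $\Gamma$, and put $h=c^{-1}g^{-1}cg$.

Suppose $g$ survives. Take the regular representation of a finite quotient in which $g\neq1$, and send $c$ to a diagonal matrix with distinct positive integer entries. Then $h$ goes to a diagonal matrix with no diagonal entry equal to 1. So $\Gamma$ has a rational representation $\pi$ with $I-\pi(h)$ invertible. Conversely, a real representation of positive dimension with this property has $\pi(g)\neq I$, and then $g$ survives by Mal'cev's theorem.

By naming subwords, present $\Gamma$ with a finite set of generators that contains $h$ and a symbol $e$, and is closed under a formal inversion $x\mapsto\bar x$ with $\bar e=e$. The relations are $e=1$ and $zyx=1$ for $(x,y,z)$ in a finite list of triples. Include in the list every arrangement of each $(x,\bar x,e)$. Reading positions modulo 3, define the system as follows.

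| Index | Row positions | Column positions |
|---|---|---|
| $(x,k)$, for each generator $x$ and position $k$ | $k,\ k+1$ | $k+1$ |
| each triple $\tau$ | $1$ | $1,2,3$ |
| one further index $o$ | $1,2$ | $1,2$ |

For each triple $\tau=(x,y,z)$, the pairs $((x,1),\tau)$, $((y,2),\tau)$ and $((z,3),\tau)$ are orthogonal. So are $((h,1),o)$ and $(o,(e,e,e))$.

Given $\pi$, let $F_{(x,k)}$ have $\pi(x)$ in position $k$ and $-I$ in position $k+1$, and let $C_{(x,k)}$ have $I$ in position $k+1$. Put
$$F_\tau=(I,0,0),\quad C_\tau=(I;\pi(x);\pi(yx)),\quad F_o=(I,-I,0),\quad C_o=(I;\pi(h);0).$$
This is a solution.

Conversely, take a real solution. The block of $F_{(x,k)}$ in position $k+1$ is invertible. Hence there is a matrix $x_k$ such that $F_{(x,k)}C=0$ is equivalent to $C^{k+1}=x_kC^k$, where superscripts denote positions. Since $C_\tau^1$ is invertible, each triple gives $z_3y_2x_1=I$. In particular, every $x_k$ is invertible.

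Change bases in positions 2 and 3 so that $e_1=e_2=I$. Then $e_3=I$ as well. The triples $(x,\bar x,e)$ and $(e,\bar x,x)$ give $x_1=x_3$, while $(x,e,\bar x)$ and $(e,x,\bar x)$ give $x_1=x_2$. Thus $\pi(x)=x_1$ defines a representation of $\Gamma$. The last two orthogonal pairs force $C_o=(Q;\pi(h)Q;0)$ and $F_o=(Q',-Q',0)$ for some $Q,Q'$. Since $F_oC_o=Q'(I-\pi(h))Q$ is invertible, so is $I-\pi(h)$. $\square$

Next we replace all the invertibility requirements by a single condition on a trace.

LEMMA 5. *From a system one can compute a directed graph and a set of marked pairs of nodes with the following property, over both $\mathbb Q$ and $\mathbb R$. The system has a solution if and only if some matrix $M$ on the graph has nonzero trace and satisfies $(M^2)_{uv}=0$ for all marked $(u,v)$.*

PROOF. Number the indices $0,\dots,n-1$. The *main nodes* are the integers modulo $4n+12$ and one more node $*$. Put $v^+=v+1$ for integers and $*^+=0$. For $k=1,2,3$, put $q_k=4(n+k)-3$. The *main arrows* are:

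- $v\to v^+$ for every main node $v$;
- $4j\to q_k$ for each column position $k$ of $j$;
- $q_k\to4j+2$ for each row position $k$ of $j$.

The *level* of a main node is its residue modulo 4, with $*$ at level 3. Each main arrow raises the level by one.

For every main node $v$, add a loop at $v$ and a new node $p_v$, with arrows $v\to p_v$, $p_v\to v$ and $v^+\to p_v$. Mark the following pairs:

- $(v,v)$ and $(p_v,v)$ for every main node $v$;
- $(u,v)$ for every main arrow $v\to u$;
- $(4j+2,4j)$ for every index $j$, and $(4i+2,4j)$ for every orthogonal pair $(i,j)$.

Write $\Lambda_v=M_{vv}$ and $E_v=M_{v^+v}$. Let $F_j$ be the row of blocks $M_{4j+2,q_k}$, and $C_j$ the column of blocks $M_{q_k,4j}$. A two-step path through a node $p_v$ either returns to its start or lowers the level by one. Listing the two-step paths for each marked pair therefore gives the equations
$$\Lambda_v^2+M_{vp_v}M_{p_vv}=0,\qquad M_{p_vv}\Lambda_v+M_{p_vv^+}E_v=0,\tag{1}$$
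$$\Lambda_uM_{uv}+M_{uv}\Lambda_v=0\quad\text{for main arrows }v\to u,\tag{2}$$
$$E_{4j+1}E_{4j}+F_jC_j=0,\qquad F_iC_j=0\quad\text{for orthogonal }(i,j).\tag{3}$$

Given a solution of the system, give every node dimension $d$. Put $E_{4j+1}=-F_jC_j$, and let all other $E_v$ equal $I$. Put
$$\Lambda_v=(-1)^{\operatorname{level}(v)}I,\quad M_{p_vv}=I,\quad M_{vp_v}=-I,\quad M_{p_vv^+}=-\Lambda_vE_v^{-1}.$$
Then (1)–(3) hold. The traces of the loops at the integer nodes cancel, so $\operatorname{tr}M=-d$.

Conversely, suppose (1)–(3) hold and $\operatorname{tr}M\neq0$. Let $W_v$ be the image of a sufficiently high power of $\Lambda_v$, so that $\Lambda_v$ is invertible on $W_v$. By (2), each main arrow $v\to u$ maps $W_v$ into $W_u$. By (1),
$$\Lambda_v^3=M_{vp_v}M_{p_vv^+}E_v,$$
so $E_v$ is injective on $W_v$. Going around the cycle, we find that the spaces $W_v$ at the integer nodes have a common dimension $d$, and that the maps $E_v$ between them are isomorphisms. Also $\dim W_*\le d$. Since $\sum_v\operatorname{tr}\Lambda_v\ne0$, some $\Lambda_v$ is not nilpotent, and so $d\ge1$. Restricting (3) to the spaces $W_v$ gives a solution of the system. $\square$

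PROOF OF THEOREM 3. Apply Lemmas 4 and 5, and let $S$ be the node set obtained. We add nodes that absorb the equations of the unmarked pairs. These are a node $\bar u$ for each $u\in S$, and two nodes $f$ and $f'$. Add the arrows
$$\bar u\to u,\quad f\to\bar u,\quad v\to f,\quad v\to f',\quad f\to f',\quad f'\to f\qquad(u,v\in S),$$
and also $v\to\bar u$ whenever $(u,v)$ is unmarked. This graph and the set $S$ form the pattern.

No loop has been added, and no two-step path from $v$ to $u$ has been added for a marked pair $(u,v)$. Hence a solution of the pattern restricts to a matrix on $S$ that satisfies the marked equations and has the same trace.

Conversely, let $M$ be an $m\times m$ matrix on $S$ that satisfies the marked equations. Give each new node dimension $m$. Let $\Pi_u$ be the coordinate projection onto the blocks $v$ for which $(u,v)$ is unmarked. Extend $M$ by
$$\tilde M_{\bar uS}=\Pi_u,\qquad \tilde M_{fS}=\tilde M_{f'S}=I,$$
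$$\tilde M_{u\bar u}=-(M^2)_{uS},\qquad \tilde M_{\bar uf}=-\Pi_uM,\qquad \tilde M_{ff'}=\tilde M_{f'f}=-M.$$
Then $(\tilde M^2)_{uS}=(M^2)_{uS}(I-\Pi_u)=0$. Moreover, $(\tilde M^2)_{\bar uS}=\Pi_uM-\Pi_uM=0$ and $(\tilde M^2)_{fS}=(\tilde M^2)_{f'S}=M-M=0$. Thus $\tilde M$ is a solution with the same trace as $M$. The theorem now follows from Lemmas 4 and 5. $\square$

**5. The graphs of a pattern.** Fix a pattern $(V,\to,S)$ and a new index $0\notin V$. Put
$$\mathcal C=\{(u,v)\in V\times V: v\not\to u\}\ \cup\ \{(0,v):v\in S\}.$$
This set is nonempty. The attributes are:

- $a$, $b$, $t$ and $r$;
- $x_v$ for $v\in V$, and $y_u$ for $u\in V\cup\{0\}$;
- $x_e$ and $y_e$ for each $e=(u,v)\in\mathcal C$, called *copies* of $x_v$ and $y_u$, respectively;
- a *shadow* $n'$ for each $n\in N$, where $N$ consists of $a$, $b$ and all the copies.

DEFINITION. The *base tree* joins $a$ to every $x$-attribute and $b$ to every $y$-attribute, copies included. It also contains the path $a,t,r,y_0$ and the edges $nn'$ for $n\in N$. The graphs of the pattern are as follows.

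- $G$ is the base tree together with the edges $x_vy_v$, $v\in V$.
- $H$ is the base tree together with the edges $x_ey_e$, $e\in\mathcal C$.
- $T$ is the tree consisting of the edges $at$ and $ar$ and the following paths: from $a$ through all copies of $x_v$ to $x_v$, for each $v$; from $b$ through all copies of $y_u$ to $y_u$, for each $u$; and from $a$ through all the shadows to $b$, with $a'$ adjacent to $b$.

Each of $G$ and $H$ consists of internally disjoint paths of length 3 or 4 from $a$ to $b$, with trees attached. Both are therefore triangle-free and of treewidth two.

Say that a function on $R$ is *determined by* an attribute if it depends only on the value of that attribute.

LEMMA 6. *Let $P$ be Markov with respect to $T$ and $G$.*

(a) *The conditional law $\kappa$ of $b$ given $a$, viewed as a function on $R$, is determined by each attribute in $N$.*

(b) *The conditional law of $x_v$ given all other attributes is determined by $a$ and by each copy of $x_v$. The same holds for $y_u$, with $b$ in place of $a$.*

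PROOF. We use two standard observations. First, if $I(p,q\mid c)$ and $I(c,q\mid p)$ hold, then on $R$ the law of $q$ given $p$ equals its law given $c$, since both equal its law given $(p,c)$. Second, if a function is determined by $p$ and by $c$, and $I(p,c\mid n)$ holds, then it is determined by $n$, since given $n$ it is independent of itself.

For (a), $T$ gives $I(a,b\mid a')$ and $G$ gives $I(a',b\mid a)$. So $\kappa$ is determined by $a$ and by $a'$. Every other shadow separates $a$ from $a'$ in $T$, and hence determines $\kappa$. Each $n\in N$ separates $n'$ from the other shadows in $G$, and hence determines $\kappa$ too.

For (b), $x_v$ is a leaf of $T$, so the law in question is its law given its neighbor $c$ in $T$. If $c=a$, there is nothing more to prove. Otherwise $T$ gives $I(a,x_v\mid c)$ and $G$ gives $I(c,x_v\mid a)$, so the law is determined by $a$. Every other copy of $x_v$ separates $a$ from $c$ in $T$. The argument for $y_u$ is the same. $\square$

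THEOREM 7. (a) *For every pattern, the join dependencies of $T$ and $G$ entail that of $H$.*

(b) *If the pattern is traceless, then $T$ and $G$ entail $H$, and also entail $H$ in the limit.*

PROOF. Let $P$ factorize in the limit according to $T$ and $G$, and put $J=R^H$. Call the level sets of $\kappa$ *sheets*. Each value of $a$ or $b$ that occurs in $R$ belongs to exactly one sheet. By the definition of $\kappa$, any values of $a$ and $b$ in the same sheet occur together in $R$.

For each conditional law in Lemma 6(b), choose one value in its support. This gives functions $\hat x_v$, determined by $a$ and by each copy of $x_v$, and functions $\hat y_u$, determined by $b$ and by each copy of $y_u$.

These functions extend consistently to $J$. Indeed, in a row of $J$, the values on any edge of $H$ occur together in $R$. Since $H$ induces a connected graph on $N$, all attributes in $N$ indicate the same sheet. Since each copy is adjacent to $a$ or $b$, it indicates the same value of $\hat x_v$ or $\hat y_u$ as $a$ or $b$ does.

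The attributes $x_v$ and $y_v$ are leaves of $T$. By Lemma 6(b),
$$P=P_0\prod_{v\in V}P(x_v\mid a)\,P(y_v\mid b),\tag{4}$$
where $P_0$ is the marginal of the remaining attributes. It follows that in a row of $J$ each pair $(x_v,y_v)$ occurs in $R$. All other edges of $G$ belong to $H$. Hence $J\subseteq R^G$, and $J=R$ whenever $P$ factorizes according to $G$. Applying this to the uniform distribution on a nonempty relation that satisfies both join dependencies proves (a).

Now assume that the pattern is traceless. For $\rho\in J$, let $\hat\rho$ be obtained by replacing $x_v$ with $\hat x_v$ and $y_v$ with $\hat y_v$, for all $v\in V$.

*Claim. Let $\theta$ be $G$-additive, and suppose that either $\theta=\log P$ on $R$ or $\theta=0$ on $R$. Then $\rho\mapsto\theta(\hat\rho)$ agrees on $J$ with an $H$-additive function.*

Write $\theta$ as a sum of edge functions, and let $\theta_v$ be the term for the edge $x_vy_v$. A term for a base edge, evaluated at $\hat\rho$, depends only on the values of $\rho$ on that edge. So it suffices to treat
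$$\chi(a,b)=\sum_{v\in V}\theta_v\bigl(\hat x_v(a),\hat y_v(b)\bigr).$$

We first find the form of $\chi$ on a sheet. Let $A$ consist of $a$, $t$, $r$ and all $x$-attributes. Let $B$ consist of $b$ and all $y$-attributes. The shadows are leaves of $G$, and this fact together with $T$ gives
$$P=P(A)\,P(b\mid a)\,P(B\mid b)\prod_{n\in N}P(n'\mid n).\tag{5}$$
For each value of $a$ in the sheet, fix an extension to $A$ that has positive probability and satisfies $x_v=\hat x_v$ for all $v$. Do the same for $b$ and $B$, with $y_u=\hat y_u$ for all $u$, including $u=0$. For each value of $n\in N$, fix a compatible value of $n'$.

These choices attach a row of $R$ to each pair $(a,b)$ in the sheet. Within a sheet, $P(b\mid a)$ does not depend on $a$. By (5), the value of $\theta$ at the attached row is therefore a function of $a$ plus a function of $b$. So is every edge term other than those for $x_vy_v$ and $ry_0$. Consequently, on the sheet,
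$$\chi(a,b)=\omega\bigl(a,\hat y_0(b)\bigr)+\gamma(b)\tag{6}$$
for some functions $\omega$ and $\gamma$.

Let $z$ be an $H$-cycle supported in $J$. Write its $(a,b)$-marginal on the sheet as a matrix $Z$, with rows indexed by $b$ and columns by $a$. For values $i$ of $x_v$, define matrices $\alpha_v$ and $\beta_v$ by
$$\alpha_v(a,i)=\mathbf 1\{\hat x_v(a)=i\},\qquad \beta_v(i,b)=\theta_v\bigl(i,\hat y_v(b)\bigr).$$
Then $\chi=\sum_v\alpha_v\beta_v$ as a matrix. Put
$$M_{uv}=\beta_uZ\alpha_v\qquad(u,v\in V).$$
We show that $M$ is a solution of the pattern.

Let $e=(u,v)\in\mathcal C$. On $J$, the sheet and $\hat x_v$ are determined by $x_e$, and $\hat y_u$ is determined by $y_e$. Since $z$ has zero marginal on the edge $x_ey_e$,
$$f^{\mathsf T}Z\alpha_v=0\quad\text{whenever }f(b)\text{ depends only on }\hat y_u(b).\tag{7}$$
In particular, $M_{uv}=0$ unless $v\to u$.

Next, $Z\mathbf 1=0$, because $b$ determines the sheet and $z$ has zero marginal on $b$. For $v\in S$, equation (6) and the case $u=0$ of (7) give $\chi Z\alpha_v=\mathbf 1\gamma^{\mathsf T}Z\alpha_v$. Therefore, for every $u\in V$,
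$$(M^2)_{uv}=\beta_uZ\chi Z\alpha_v=\beta_u(Z\mathbf 1)\gamma^{\mathsf T}Z\alpha_v=0.$$
So $M$ is a solution. Since the pattern is traceless,
$$\sum_{a,b}\chi(a,b)Z(b,a)=\sum_v\operatorname{tr}(\beta_vZ\alpha_v)=\operatorname{tr}M=0.$$
Summing over the sheets gives $\langle z,\chi\rangle=0$. The claim follows from Lemma 1(a).

Finally, take $\varphi$ and $\psi$ from Lemma 1(b), applied to $G$. By (4), there is an $H$-additive function $\delta$ such that $P(\rho)=\exp\{\delta(\rho)\}P(\hat\rho)$ on $J$. Since $P$ vanishes off $J$,
$$P(\rho)=\lim_{\lambda\to\infty}\mathbf 1_J(\rho)\exp\{\delta(\rho)+\varphi(\hat\rho)-\lambda\psi(\hat\rho)\}.$$
By the claim, each function on the right, once normalized, factorizes according to $H$. This proves entailment in the limit. If $P$ itself factorizes according to $G$, then $J=R$ and $\psi(\hat\rho)=0$ on $J$. The right side then does not depend on $\lambda$, so $P$ factorizes according to $H$. $\square$

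**6. Models from solutions.** We now turn a solution of nonzero trace into a counterexample. A solution supplies only conditions on second moments, whereas a cycle must have entire marginals equal to zero. The next lemma passes from the one to the other.

LEMMA 8. *Suppose that finitely many pairs $(K,L)$ of integer matrices with $m$ columns are given, each satisfying $KL^{\mathsf T}=0$. Then there is a finitely supported function $z_0:\mathbb Z^m\times\mathbb Z^m\to\mathbb Q$ such that*

(a) $\sum_{\xi,\eta} z_0(\xi,\eta)\,\xi\eta^{\mathsf T}=I$;

(b) *for each given pair, the image of the signed measure $z_0$ under $(\xi,\eta)\mapsto(K\xi,L\eta)$ is zero.*

PROOF. Identify finitely supported functions with elements of the group ring $\mathcal A=\mathbb Q[\mathbb Z^m\times\mathbb Z^m]$, which is Noetherian. Write $[g]$ for the basis element at $g$, and let $\mathfrak m$ be the ideal generated by all $[g]-1$. For $k\ge3$, put
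$$\ell(g)=\sum_{j=1}^{k-1}\frac{(-1)^{j-1}}{j}\bigl([g]-1\bigr)^j,\qquad s_k=\sum_{i=1}^m\ell(\varepsilon_i,0)\,\ell(0,\varepsilon_i),$$
where the $\varepsilon_i$ are the standard basis vectors. Modulo $\mathfrak m^k$, the element $\ell(g)$ is the logarithm of $[g]$, so it is additive in $g$.

For a given pair $(K,L)$, taking images is a surjective ring homomorphism $\pi:\mathcal A\to\mathbb Q[K\mathbb Z^m\times L\mathbb Z^m]$. Define $\ell$ in the target ring by the same formula. Modulo $\pi(\mathfrak m)^k$, the map $(p,q)\mapsto\ell(p,0)\ell(0,q)$ is biadditive, with values in a rational vector space. It therefore factors through $K\mathbb Q^m\otimes L\mathbb Q^m$. In that space $\sum_iK\varepsilon_i\otimes L\varepsilon_i=0$, since $KL^{\mathsf T}=0$. Hence $\pi(s_k)\in\pi(\mathfrak m)^k$.

Let $\Delta:\mathcal A\to\mathcal E$ be the map into the direct sum of the target rings, regarded as a finitely generated $\mathcal A$-module. We have shown that $\Delta(s_k)\in\mathfrak m^k\mathcal E$. By the Artin–Rees lemma [Atiyah and Macdonald (1969), Chapter 10], there is a constant $k_0$ such that
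$$\mathfrak m^k\mathcal E\cap\Delta(\mathcal A)\subseteq\mathfrak m^{k-k_0}\Delta(\mathcal A)\qquad(k\ge k_0).$$
For $k=k_0+3$ there is thus an $s\in\mathfrak m^3$ with $\Delta(s)=\Delta(s_k)$. Then $z_0=s_k-s$ satisfies (b).

Elements of $\mathfrak m^3$ are combinations of third differences, so they annihilate quadratic polynomials. Modulo $\mathfrak m^3$,
$$z_0\equiv\sum_i\bigl([\varepsilon_i,0]-1\bigr)\bigl([0,\varepsilon_i]-1\bigr),$$
which gives (a). $\square$

THEOREM 9. *If a pattern has a rational solution of nonzero trace, there is a model with rational probabilities that factorizes according to $T$ and $G$, but does not factorize, even in the limit, according to $H$.*

PROOF. After scaling, the solution $M$ is an $m\times m$ integer matrix. For $v\in V$, let $L_v$ be the matrix that extracts block $v$ of a vector, and put $K_v=L_vM^{\mathsf T}$. Put $L_0=M$.

For $u\in V$, the product $K_vL_u^{\mathsf T}$ is the transpose of $M_{uv}$. The product $K_vL_0^{\mathsf T}$ is the transpose of block column $v$ of $M^2$. Hence $K_vL_u^{\mathsf T}=0$ for every $(u,v)\in\mathcal C$. Apply Lemma 8 to these pairs $(K_v,L_u)$ and to the pairs $(I,0)$ and $(0,I)$. Choose finite sets $\Xi$ and $\Upsilon$ such that $\Xi\times\Upsilon$ contains the support of $z_0$.

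Introduce a new symbol $\circ$, and a new symbol $\bar c$ for each vector $c\in M\Upsilon$. The model has two kinds of rows, with $\xi\in\Xi$, $\eta\in\Upsilon$ and $c\in M\Upsilon$.

| Attributes | Row $\rho(\xi,\eta)$ | Row $\rho'(\xi,c)$ |
|---|---|---|
| $a$ | $\xi$ | $\bar c$ |
| $t$ | $\xi$ | $\circ$ |
| $r$ | $\xi$ | $\xi$ |
| $x_v$ and its copies | $K_v\xi$ | $\bar c$ |
| $b$ | $\eta$ | $\bar c$ |
| $y_v$ $(v\in V)$ and its copies | $L_v\eta$ | $\bar c$ |
| copies of $y_0$ | $M\eta$ | $\bar c$ |
| $y_0$ | $M\eta$ | $c$ |
| shadows | $\circ$ | $\bar c$ |

Give $\rho(\xi,\eta)$ weight 1 and $\rho'(\xi,c)$ weight $2^{\xi\cdot c}$. Let $P$ be proportional to these weights.

We check that $R^T=R^G=R$. Take a row of $R^T$ or $R^G$. Its value of $a$ is either a vector or a symbol $\bar c$. The path of shadows in $T$, or any path $a,x_v,y_v,b$ in $G$, forces $b$ to be a vector in the first case and the same symbol in the second. The remaining edges then force all other values to be as in the table. The only exception is that $r$ is free in $\Xi$ in the second case. So the row lies in $R$.

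The weight is a function of $(a,r)$, so $P$ factorizes according to $T$. The weight also equals
$$2^{\,r\cdot y_0}\prod_{v\in V}2^{-x_v\cdot y_v},$$
where a product of symbols is read as 0. This is clear for rows of the second kind. For rows of the first kind it follows from $\sum_v(K_v\xi)\cdot(L_v\eta)=\xi\cdot M\eta$. So $P$ factorizes according to $G$.

Now put
$$z=\sum_{\xi,\eta}z_0(\xi,\eta)\bigl(\mathbf 1_{\rho(\xi,\eta)}-\mathbf 1_{\rho'(\xi,M\eta)}\bigr).$$
On the edge $ry_0$, the two kinds of rows cancel. On every other edge of $H$, the values of $\rho'(\xi,M\eta)$ depend on $\xi$ alone or on $\eta$ alone. The values of $\rho(\xi,\eta)$ on such an edge depend on $\xi$ alone, on $\eta$ alone, or on $(K_v\xi,L_u\eta)$ for some $(u,v)\in\mathcal C$. By Lemma 8(b), all these marginals vanish. Thus $z$ is an $H$-cycle supported in $R$. By Lemma 8(a),
$$\langle z,\log_2P\rangle=-\sum_{\xi,\eta}z_0(\xi,\eta)\,\xi\cdot M\eta=-\operatorname{tr}M\neq0.$$
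By Lemma 1, $P$ does not factorize in the limit according to $H$. $\square$

**7. Undecidability and nonaxiomatizability.** The preceding three sections give the main result.

THEOREM 10. *No algorithm decides, given graphs $T$, $G$ and $H$, whether $T$ and $G$ entail $H$. The same holds for entailment in the limit. Both assertions remain true when $T$ is a tree, $G$ and $H$ are triangle-free graphs of treewidth two, and the join dependencies of $T$ and $G$ are known to entail that of $H$.*

PROOF. Given a finite presentation and a word $g$, compute the pattern of Theorem 3 and its three graphs. They have the stated form, and Theorem 7(a) gives the assertion about join dependencies. If $g$ does not survive, both entailments hold by Theorem 7(b). If $g$ survives, both fail by Theorem 9. An algorithm for either problem would contradict Slobodskoi's theorem. $\square$

COROLLARY 11. *For either notion of entailment, no recursively enumerable system of axioms and rules is sound and complete. Moreover, no computable function of $|U|$ bounds the domain sizes needed to refute an invalid entailment.*

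PROOF. For fixed domain sizes, the existence of a counterexample is a first-order sentence about the real numbers, and is therefore decidable [Tarski (1951)]. Hence the invalid entailments are recursively enumerable. Either an enumeration of the valid ones or a computable bound on the domains would then give a decision procedure. $\square$

The models that factorize in the limit according to a graph are the probability distributions on its toric variety [Geiger, Meek and Sturmfels (2006), Theorem 3.2]. Theorem 10 therefore also has an algebraic reading. It is undecidable whether the intersection of the nonnegative toric varieties of two graphs lies in that of a third for all domain sizes.

**8. Summary.** Table 1 places the main theorem beside the decidable cases. By Proposition 2, undecidability of entailment needs zeros, at least two premises and a nonchordal conclusion. Thus the number of premises and the treewidth of the conclusion in Theorem 10 are the least possible. The case of chordal premises with a nonchordal conclusion is not treated in this article.

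TABLE 1. *Entailment among factorizations*

| Setting | Status |
|---|---|
| Strictly positive models | Polynomial time |
| One premise | Polynomial time |
| Chordal conclusion, including binary factorizations | Polynomial time |
| Supports only (join dependencies) | Decidable |
| Given domain sizes | Decidable |
| Premises of treewidth one and two, conclusion of treewidth two | Undecidable (Theorem 10) |
| The same, with limits admitted | Undecidable (Theorem 10) |
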